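# Order-Preserving Efficiency Measurement: Optimal Rates and a Threshold at Four Inputs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We study the estimation of the efficiency measure $\alpha(x,y)=P(Y\le y\mid X\le x)$ from $n$ independent observations, assuming only that it is nonincreasing in the $p$ inputs. The empirical measure has an error of order $(nP(X\le x))^{-1/2}$, but it is not monotone. We determine how much of this accuracy a monotone estimator must give up, at a fixed confidence level above one half and in the worst case over laws and input levels. The error is multiplied by a bounded factor if $p=1$, by a factor of order $\sqrt{\log\log\log n}$ if $p=2$ or $3$, and by a factor of order $\sqrt{\log\log n}$ if $p\ge4$. For $p=2$ we also find the exact constant. An explicit estimator attains these orders. With the weight $\sqrt{P(X\le x)}$, it converges uniformly and completely on the whole production set. The lower bounds use finitely supported laws.

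Key words: Efficiency Measurement; Isotonization; Minimax Rates.

## 1 Introduction

In productivity analysis, a firm that turns inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$ is compared with the firms that use no more inputs than it does. The law of $Y$ given $X\le x$ formalizes this comparison, and it underlies the partial frontiers of CAZALS, FLORENS and SIMAR [2002]. ARAGON, DAOUIA and THOMAS-AGNAN [2006], hereafter ADT, proposed to use its distribution function $\alpha(x,y)$ directly as an efficiency score. Since a score should not reward the waste of resources, they ask that both $\alpha$ and its estimator be nonincreasing in $x$.

Their estimator averages the upper and lower monotone envelopes of a kernel estimator, following MUKERJEE and STERN [1994]. Their Theorem 3.2 gives uniform complete convergence at every rate $n^\theta$, $\theta<1/2$, for a smooth density and on a fixed box whose input levels are interior to the support. They observe that the method deteriorates when $F_X(x)=P(X\le x)$ is small, and they ask for other ways to enforce monotonicity.

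Several corrections have been analyzed. DAOUIA and SIMAR [2005] apply the envelopes to partial frontiers. CHERNOZHUKOV, FERNÁNDEZ-VAL and GALICHON [2009] show that rearrangement does not increase integrated or uniform errors. DAOUIA and PARK [2013] study convex combinations of the envelopes and give conditions for asymptotic equivalence with the initial estimator. WESTLING, VAN DER LAAN and CARONE [2020] obtain such an equivalence for isotonic regression under strict monotonicity and a weaker equicontinuity condition. On a fixed region where $F_X$ is bounded away from zero, these tools already yield the rate $\sqrt n$.

They do not settle what happens on the whole production set. There the effective sample size $nF_X(x)$ ranges from $0$ to $n$, and a monotone correction can pass the large errors of poorly estimated scores on to well estimated ones. For unconstrained estimators, local inequalities are available: see GINÉ and KOLTCHINSKII [2006], GOIX, SABOURIN and CLÉMENÇON [2015], PORTIER [2026] and, for conditional probabilities, BALSUBRAMANI, DASGUPTA, FREUND and MORAN [2019].

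We determine the optimal local accuracy, in probability and in the worst case, among all monotone estimators. The data are independent and identically distributed, and $\alpha$ is assumed monotone but not smooth. There are three regimes: one input, two or three inputs, and four or more inputs. To our knowledge, neither the rates nor this division were known. The upper bounds concern a new estimator, which also satisfies a whole-domain version of Theorem 3.2 of ADT. With two or more inputs, no convex combination of the envelopes of the empirical measure is optimal.

Section 2 defines the criterion. Section 3 presents the estimator and the two theorems. Section 4 deals with computation, Section 5 examines the envelope rules, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Production Performance Measure

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R_+^p\times\mathbb R_+^q$. Inequalities between vectors are componentwise. For $F_X(x)>0$, put $\alpha(x,y)=P(Y\le y\mid X\le x)$. We denote by $\mathcal P$ the class of laws that satisfy the following condition.

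- (H1) For every $y$, the function $x\mapsto\alpha(x,y)$ is nonincreasing on $\{F_X>0\}$.

An estimator $T$ is *order-preserving* if $T(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$ for every sample. Its standardized error at the input level $x$ is
$$\mathcal E_T(x)=\sqrt{nF_X(x)}\,\sup_y|T(x,y)-\alpha(x,y)|.$$

Let $N(x)=\#\{i:X_i\le x\}$. The empirical measure is
$$\alpha_n(x,y)=\#\{i:X_i\le x,\ Y_i\le y\}/N(x),$$
with $\alpha_n=0$ if $N(x)=0$. Its standardized error is bounded in probability, uniformly in $n$, $x$ and the law (Lemma A.2). Any growth of $\mathcal E_T$ that cannot be avoided is therefore due to the order constraint. For $\tau\in[0,1)$ and $\epsilon\in(0,1)$, we measure it by
$$r_n(\tau,\epsilon)=\inf\Big\{r:\ \text{some order-preserving }T\text{ has }\sup_{P\in\mathcal P}\ \sup_{x:F_X(x)>\tau}P\{\mathcal E_T(x)>r\}\le\epsilon\Big\}.$$
The choice $\tau=0$ covers every input level at which the score is defined. We write $\Lambda=\min(n,1/\tau)$, so that $\Lambda=n$ when $\tau=0$.

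## 3 Nonparametric Estimation

Let $\mathcal D_n=\{x:N(x)\ge1\}$, and put
$$\ell(x)=\log\frac e{F_X(x)},\qquad \ell_n(x)=\log\frac{en}{N(x)},\qquad \Delta_n(x)=\sqrt{\frac{p\,\ell_n(x)}{N(x)}}.$$
The estimator uses a function $\lambda$ on $[1,\infty)$ and a constant $\kappa>\kappa_p$, given by the following table.

| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $\lambda(s)$ | $0$ | $\log\log(es)$ | $\log\log(es)$ | $\log s$ |
| $\kappa_p$ | $0$ | $1/2$ | $2$ | $p/2$ |

**Correction step:** For $w\in\mathcal D_n$, we first maximize the empirical score along the $p$ half-lines on which a single input increases. With $e_j$ the $j$th unit vector, let
$$\gamma_n(w,y)=\max_{1\le j\le p}\ \max_{t\ge0}\ \alpha_n(w+te_j,y).$$
A level $z\in\mathcal D_n$ is then compared with the lower levels in
$$W(z)=\{w\le z:\ N(w)\ge N(z)/\ell_n(z)\},$$
a set that contains $z$. Define
$$\mu_n(z,y)=\min_{w\in W(z)}\Big\{\gamma_n(w,y)+\sqrt{\kappa\lambda(\ell_n(z))/N(w)}\Big\},$$
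$$\beta_n(z,y)=\max\big\{\alpha_n(z,y)-\Delta_n(z),\ \min\{\alpha_n(z,y),\mu_n(z,y)\}\big\}.$$
Thus a score is lowered when it conflicts with the score of a smaller input level, but never by more than $\Delta_n(z)$.

**Monotonicity step:** The estimator is
$$\tilde\alpha_n(x,y)=\max_{z\in\mathcal D_n,\ z\ge x}\beta_n(z,y).\tag{1}$$
It is order-preserving and takes values in $[0,1]$. Max-min formulas are classical in isotonic regression (see DENG and ZHANG [2020]), and the form of $\Delta_n$ follows the multiscale calibration of DÜMBGEN and SPOKOINY [2001].

The last part of the first theorem needs a form of strict monotonicity on a set $\Psi_*$ of pairs $(x,y)$.

- (H2) $\inf_{\Psi_*}F_X(x)>0$. Moreover, for each $\eta>0$, $|\alpha(w,y)-\alpha(x,y)|$ is bounded away from zero over all $(x,y)\in\Psi_*$ and all $w\le x$ or $w\ge x$ with $F_X(w)\ge\eta$ and $|F_X(w)-F_X(x)|\ge\eta$.

THEOREM 3.1. *Assume (H1) and $\kappa>\kappa_p$, and write $\mathcal E=\mathcal E_{\tilde\alpha_n}$.*

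*(i) For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $p,q,\kappa,\epsilon$, such that for all $n$ and all $x$ with $F_X(x)>0$,*
$$P\Big\{\mathcal E(x)>\sqrt{\kappa\lambda(\ell(x))}+C_\epsilon\Big\}\le\epsilon.$$

*(ii) There is a constant $C$, depending only on $p,q$, such that for all $n$ and $t\ge0$, with probability at least $1-Ce^{-t^2}$,*
$$\mathcal E(x)\le C\big(\sqrt{\ell(x)}+t\big)\quad\text{for all $x$ with }F_X(x)>0.$$
*In particular, if $a_n=o(\sqrt{n/\log n})$, then $a_n\sup_{F_X(x)>0,\,y}\sqrt{F_X(x)}\,|\tilde\alpha_n-\alpha|(x,y)$ converges completely to $0$.*

*(iii) Under (H2), $\sqrt n\,(\tilde\alpha_n-\alpha)$ converges in distribution in $L^\infty(\Psi_*)$ to*
$$\mathbb A(x,y)=\{\mathbb F(x,y)-\alpha(x,y)\mathbb F(x,\infty)\}/F_X(x),$$
*where $\mathbb F$ is the Brownian bridge associated with the law of $(X,Y)$.*

Part (ii) gives the conclusion of Theorem 3.2 of ADT for $\tilde\alpha_n$, without smoothness and, in weighted form, up to the boundary. If monotonicity is assumed only on a box, as in that theorem, the same proof gives (ii) on the box once the maximum in (1) is restricted to it (an empty maximum being $0$). Part (iii) shows that the Gaussian limit in Theorem 3.1 of ADT is retained. Our main result is that the order of the bound in (i) is optimal in every dimension.

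THEOREM 3.2. *Fix $p$, $q$ and $\epsilon\in(0,1/2)$, and let $n$ and $\tau$ vary so that $\Lambda=\min(n,1/\tau)\to\infty$. Then $r_n=r_n(\tau,\epsilon)$ is bounded if $p=1$, and*
$$\begin{aligned}
&\frac{r_n^2}{\log\log\log\Lambda}\longrightarrow\frac12&&\text{if }p=2,\\
\frac12-o(1)\le\ &\frac{r_n^2}{\log\log\log\Lambda}\le2+o(1)&&\text{if }p=3,\\
\frac1{12}-o(1)\le\ &\frac{r_n^2}{\log\log\Lambda}\le\frac p2+o(1)&&\text{if }p\ge4.
\end{aligned}$$
*The lower bounds hold even if the law of $X$ is known and the error is evaluated at a single point $(x,y)$ of the support of $(X,Y)$.*

The three regimes have a geometric explanation. With two inputs, the input levels can form a tree with so many branches that the data do not reveal which branch carries high scores. A monotone estimator must then behave along each branch like a sequence of upper confidence bounds. It pays an iterated logarithm, as in the sequential problem of FARRELL [1964].

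With at most three inputs, any two input vectors are ordered in all coordinates but one. This is why the half-lines in $\gamma_n$ prevent any larger loss. With four inputs the property fails, and a product of two trees forces a larger loss. That configuration is modeled on the rectangles used by CHAZELLE [1990] for lower bounds in range searching.

## 4 Practical Aspects

**Computational algorithm:** All the quantities in (1) are determined by their values on the grid formed by the observed coordinates of the inputs, which has at most $n^p$ points. For a given $y$, the function $\gamma_n$ is obtained by one backward sweep along each axis, and $\mu_n$ by direct minimization. A final backward sweep gives $\tilde\alpha_n$. For fixed $p$ and $q$, this takes $O(n^{2p})$ operations.

**Choice of constants:** There is no bandwidth, and $\tilde\alpha_n$ depends on neither $\tau$ nor $\epsilon$. Any $\kappa>\kappa_p$ gives the optimal order.

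**Strict monotonicity:** To break ties between firms, one may use $(1-1/n)\tilde\alpha_n+g/n$. Here $g$ is any fixed function with values in $[0,1]$ that is strictly decreasing in $x$ and strictly increasing in $y$. The standardized error changes by at most $n^{-1/2}$.

## 5 Illustration: The Envelope Rules

Let $\alpha_n^u(x,y)=\sup_{z\ge x}\alpha_n(z,y)$ and $\alpha_n^l(x,y)=\inf_{w\le x}\alpha_n(w,y)$, both computed on $\{F_X>\tau\}$. For $a\in[0,1]$, let $T_a=a\alpha_n^u+(1-a)\alpha_n^l$. This is the family of DAOUIA and PARK [2013] applied to $\alpha_n$, and $T_{1/2}$ is the rule of ADT without smoothing.

PROPOSITION 5.1. *Let $p\ge2$, $a\in[0,1]$ and $\Lambda\to\infty$. There are $c>0$, laws in $\mathcal P$ and levels $x$ with $F_X(x)>\tau$ such that, with probability tending to one, $\mathcal E_{T_a}(x)\ge c\sqrt{\log\Lambda}$. If $a\le1/2$, the bound can be replaced by $c\Lambda^{1/4}$.*

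For example, with three inputs, as in the electricity data of ADT, and $\tau=0$, the worst-case factor of $T_{1/2}$ is at least of order $n^{1/4}$. That of $\tilde\alpha_n$ is of order $\sqrt{\log\log\log n}$.

## 6 Concluding Remarks

**Order-preserving estimation:** Under (H1), the scores can be made monotone on the whole production set at a very small cost in local accuracy. In the worst case this cost is unbounded as soon as there are two inputs, and its order changes once more at four.

**Open issues:** We have not determined the exact constants for $p\ge3$. Our least favorable laws have finite support and depend on $\Lambda$, so we make no claim about the optimal rates within a fixed smoothness class. Dependent observations are not covered.

## References

Aragon Y., Daouia A. and Thomas-Agnan C. (2006). – « Efficiency Measurement: a Nonparametric Approach », *Annales d'Économie et de Statistique*, 82.

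Balsubramani A., Dasgupta S., Freund Y. and Moran S. (2019). – « An Adaptive Nearest Neighbor Rule for Classification », arXiv:1905.12717.

Cazals C., Florens J.P. and Simar L. (2002). – « Nonparametric Frontier Estimation: A Robust Approach », *Journal of Econometrics*, 106: pp. 1-25.

Chazelle B. (1990). – « Lower Bounds for Orthogonal Range Searching: I. The Reporting Case », *Journal of the ACM*, 37: pp. 200-212.

Chernozhukov V., Fernández-Val I. and Galichon A. (2009). – « Improving Point and Interval Estimators of Monotone Functions by Rearrangement », *Biometrika*, 96: pp. 559-575.

Daouia A. and Park B.U. (2013). – « On Projection-Type Estimators of Multivariate Isotonic Functions », *Scandinavian Journal of Statistics*, 40: pp. 363-386.

Daouia A. and Simar L. (2005). – « Robust Nonparametric Estimators of Monotone Boundaries », *Journal of Multivariate Analysis*, 96: pp. 311-331.

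Deng H. and Zhang C.-H. (2020). – « Isotonic Regression in Multi-Dimensional Spaces and Graphs », *Annals of Statistics*, 48: pp. 3672-3698.

Dümbgen L. and Spokoiny V.G. (2001). – « Multiscale Testing of Qualitative Hypotheses », *Annals of Statistics*, 29: pp. 124-152.

Farrell R.H. (1964). – « Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests », *Annals of Mathematical Statistics*, 35: pp. 36-72.

Giné E. and Koltchinskii V. (2006). – « Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes », *Annals of Probability*, 34: pp. 1143-1216.

Goix N., Sabourin A. and Clémençon S. (2015). – « Learning the Dependence Structure of Rare Events: a Non-Asymptotic Study », arXiv:1505.06298.

Ingster Y.I. and Suslina I.A. (2003). – *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Kiefer J. (1961). – « On Large Deviations of the Empiric D.F. of Vector Chance Variables and a Law of the Iterated Logarithm », *Pacific Journal of Mathematics*, 11: pp. 649-660.

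Mukerjee H. and Stern S. (1994). – « Feasible Nonparametric Estimation of Multiargument Monotone Functions », *Journal of the American Statistical Association*, 89: pp. 77-80.

Portier F. (2026). – « A Uniform Relative Deviation Inequality for VC-Subgraph Classes », arXiv:2607.11719.

van der Vaart A.W. and Wellner J.A. (1996). – *Weak Convergence and Empirical Processes*, Springer.

Westling T., van der Laan M.J. and Carone M. (2020). – « Correcting an Estimator of a Multivariate Monotone Function with Isotonic Regression », *Electronic Journal of Statistics*, 14: pp. 3032-3069.

## APPENDIX: LEMMAS AND PROOFS

Positive constants $C,c$ may change from line to line. They never depend on $n$ or on the law. The suprema below are suprema of jointly Borel functions over Borel sets, and are therefore universally measurable.

Let $Q_w=\{v:0\le v\le w\}$, let $P_X$ be the law of $X$, and let $\nu=\sum_i\delta_{(X_i,Y_i)}-nP$. For a Borel set $B$ of inputs, write $N(B)=\#\{i:X_i\in B\}$, $\nu(B)=N(B)-nP_X(B)$ and
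$$\|\nu\|_B=\sup_{w,y}|\nu((B\cap Q_w)\times Q_y)|,$$
where infinite coordinates are allowed. Put $d_n(w)=\sup_y|\alpha_n-\alpha|(w,y)$, with $d_n(w)=1$ if $F_X(w)=0$. We use three standard facts.

*Kiefer's inequality* (KIEFER [1961]). For each dimension and each $\rho<2$ there is a constant $C$ such that the empirical distribution function $G_m$ of $m$ independent observations from any $G$ satisfies $P\{\sqrt m\|G_m-G\|_\infty>t\}\le Ce^{-\rho t^2}$ for all $m$ and $t\ge0$.

*Conditioning.* Given which $X_i$ fall in $B$, the corresponding observations are independent with law $P(\cdot\mid X\in B)$. If $Q_w\subset B$, then $N(w)$ and $d_n(w)$ are the same for this subsample as for the full sample.

*Brackets.* For $0<\delta\le1$ there are at most $C\delta^{-p}$ pairs of Borel sets $A^-\subset A$ with $P_X(A\setminus A^-)\le\delta$ such that every $Q_w$ lies between the members of some pair. It suffices to take products of open or closed intervals starting at $0$ and ending at marginal quantiles.

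LEMMA A.1. *For each $\theta_0$ there is a constant $C$ such that $E\exp(\theta\|\nu\|_B)\le C\exp\{C\theta^2nP_X(B)\}$ for all $B$ and $0\le\theta\le\theta_0$.*

PROOF: Let $M=N(B)$ and $m=EM$. Then $\|\nu\|_B\le\sqrt M\,K+|M-m|$, where $K$ is the Kolmogorov statistic of the subsample in $B$. By Kiefer's inequality, $E(e^{K^2}\mid M)\le C$. We also have $2\theta\sqrt MK\le K^2+\theta^2M$, and $Ee^{sM}\le\exp\{m(e^s-1)\}$ for every real $s$. Hence both $Ee^{2\theta\sqrt MK}$ and $Ee^{2\theta|M-m|}$ are at most $Ce^{C\theta^2m}$. The Cauchy-Schwarz inequality completes the proof. ∎

For $F_X(w)>0$, let
$$\omega(w)=\min\{1,\|\nu\|_{Q_w}/(nF_X(w))\},\qquad\zeta(w)=\big(\sqrt{nF_X(w)}-\sqrt{N(w)}\big)_+.$$
The identity $nF_X(w)(\alpha_n-\alpha)(w,y)=\nu(Q_w\times Q_y)-\alpha_n(w,y)\nu(Q_w)$ and the inequality $\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a\ge b$ give
$$d_n(w)\le2\omega(w),\qquad\zeta(w)\le\sqrt{nF_X(w)}\,\omega(w).\tag{A.1}$$

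LEMMA A.2. *Let $0<u\le1$ and $t\ge0$, and let $\mathcal L$ be a line parallel to a coordinate axis. Then*

*(a) $P\{\sup_{F_X(w)\ge u}\sqrt{nF_X(w)}\,\omega(w)>t\}\le Cu^{-p}e^{-ct^2}$;*

*(b) $P\{\sup_{w\in\mathcal L,\,F_X(w)\ge u}\sqrt{nu}\,\omega(w)>t\}\le Ce^{-ct^2}$.*

PROOF: First consider a family of levels $w$ with $F_X(w)\ge u$ whose orthants lie in one set $B$ with $P_X(B)\le3u$. Over this family,
$$P\{\sqrt{nu}\,\sup\omega(w)>t\}\le Ce^{-ct^2}.\tag{A.2}$$
Indeed, the event is empty if $t\ge\sqrt{nu}$. Otherwise it implies $\|\nu\|_B>t\sqrt{nu}$, and we apply Lemma A.1 with $\theta$ a small multiple of $t/\sqrt{nu}$.

Now split the levels into the shells $2^ju\le F_X(w)<2^{j+1}u$, $j\ge0$. For (a), brackets of size $2^ju$ divide shell $j$ into at most $C(2^ju)^{-p}$ families to which (A.2) applies with $2^ju$ in place of $u$. Summing over $j$ gives (a). For (b), the orthants in shell $j$ are nested, so their union has probability at most $2^{j+1}u$. This shell contributes at most $Ce^{-c2^jt^2}$, and the sum is at most $Ce^{-ct^2}$ for $t\ge1$. For $t<1$ there is nothing to prove. ∎

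The exact constant in Theorem 3.2 requires a bound with the sharp exponent.

LEMMA A.3. *For each $\rho<2$ there is a constant $C$ such that, for $0<k\le n$ and $t\ge0$,*
$$P\Big\{\sup_{N(w)\ge k}\sqrt{N(w)}\,d_n(w)>t\Big\}\le C(n/k)^pe^{-\rho t^2}.$$

PROOF: By summing over $k,2k,4k,\dots$, it suffices to treat $k\le N(w)<2k$. Since $d_n\le1$, we may assume $0<t^2\le2k$. Fix a small $\eta>0$, and then $s\in(0,e^{-5}]$ small in terms of $\eta$. Use brackets of size $s^2k/n$. It is enough to obtain the bound $Ce^{-\rho t^2}$ within one bracket $(A^-,A)$. Put $B=A\setminus A^-$ and $m=nP_X(A)$.

If $m<sk$, then $P\{N(A)\ge k\}\le(em/k)^k\le e^{-4k}\le e^{-2t^2}$, which suffices.

Let $m\ge sk$. Then $F_X(w)>0$ throughout the bracket. Outside an event of probability $Ce^{-2t^2}$,
$$\|\nu\|_B\le\eta t\sqrt k,\qquad|\nu(A)|\le r:=\eta tm/(s^2\sqrt k).\tag{A.3}$$
For the first inequality, Lemma A.1 with $\theta=3t/(\eta\sqrt k)\le5/\eta$ bounds the exceptional probability by $C\exp(9Cs^2t^2/\eta^2-3t^2)$. For the second, Bernstein's inequality gives the bound $2\exp\{-\min(r^2/(4m),3r/4)\}$, where $r^2/m\ge\eta^2t^2/s^3$ and $r\ge\eta t^2/(\sqrt2s)$. Both bounds are at most $Ce^{-2t^2}$ for small $s$.

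Define $\alpha(A,y)$, $\alpha_n(A,y)$ and $d_n(A)$ by conditioning on $X\in A$, and let
$$G(A,y)=N(A)(\alpha_n-\alpha)(A,y)=\nu(A\times Q_y)-\alpha(A,y)\nu(A).$$
For $w$ in the bracket, $A\setminus Q_w=B\setminus Q_w$, and
$$G(A,y)-G(Q_w,y)=\nu((B\setminus Q_w)\times Q_y)-\alpha(w,y)\nu(B\setminus Q_w)-\{\alpha(A,y)-\alpha(w,y)\}\nu(A).$$
Since $|\alpha(A,y)-\alpha(w,y)|\le s^2k/m$, (A.3) bounds the modulus of this difference by $5\eta t\sqrt k$. It also gives $N(A)-N(w)\le s^2k+\eta t\sqrt k\le2\eta k$. Hence, for $N(w)\ge k$,
$$\sqrt{N(w)}\,d_n(w)\le\sqrt{1+2\eta}\,\sqrt{N(A)}\,d_n(A)+5\eta t.$$
Apply Kiefer's inequality conditionally on $N(A)$, with an exponent in $(\rho,2)$, and take $\eta$ small enough. ∎

The next lemma is where the number of inputs matters. For $w\le x$, let $w^{[j]}$ be $w$ with its $j$th coordinate raised to that of $x$.

LEMMA A.4. *Let $p\le3$, suppose that $X\le x$ almost surely, and let $B_u=\{w\le x:\max_jF_X(w^{[j]})\le u\}$. Then $Q_w\subset B_u$ for all $w\in B_u$, and $P_X(B_u)\le2pu$.*

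PROOF: The first claim follows from the monotonicity of $F_X$. Let $X'$ be an independent copy of $X$. Since $p\le3$, one of $X,X'$ is at most the other in at least $p-1$ coordinates. So $X'\le X^{[j]}$ or $X\le X'^{[j]}$ for some $j$. By symmetry,
$$P_X(B_u)^2\le2\sum_jE\big[1\{X\in B_u\}F_X(X^{[j]})\big]\le2pu\,P_X(B_u).\qquad∎$$

LEMMA A.5. *Assume (H1), $p\ge2$ and $\kappa>\kappa_p$. There is a function $\varphi$, depending only on $p,q,\kappa$ and tending to $0$ at infinity, such that for $F_X(x)>0$ and $m\ge1$,*
$$P\{\mu_n(x,y)<\alpha(x,y)\text{ for some }y\mid N(x)=m\}\le\varphi(\log(en/m)).$$

PROOF: Put $s=\log(en/m)$ and $t^2=\kappa\lambda(s)$. Choose $\rho<2$ with $\rho\kappa>2\kappa_p$. We work with the $m$ observations in $Q_x$ and their conditional law, and mark the corresponding $F_X$ and $\omega$ with a prime.

For $w\le x$, let $\bar d(w)$ be the smallest of $d_n(w),d_n(w^{[1]}),\dots,d_n(w^{[p]})$. By (H1), $\gamma_n(w,y)\ge\alpha(x,y)-\bar d(w)$. The event in the lemma therefore implies that
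$$\sqrt{N(w)}\,\bar d(w)>t\quad\text{for some }w\le x\text{ with }N(w)\ge m/s.\tag{A.4}$$
If $p\ge4$, Lemma A.3 bounds the probability of (A.4) by $Cs^{p-\rho\kappa}$, which tends to $0$.

Let $p\in\{2,3\}$ and $L=\log(es)$, so that $t^2=\kappa\log L$. Split the levels in (A.4) into the blocks $k\le N(w)<2k$, where $k=m2^{-i}$ and $0\le i\le\lceil\log_2s\rceil$. There are at most $2L$ blocks, and only those with $k>1/2$ can be nonempty. Fix such a block and a number $K\ge1$. Put $u=Kk/m\ge1/(2s)$, and let $B_u$ be the set of Lemma A.4 for the conditional law.

*Levels in $B_u$.* The count $N(B_u)$ is binomial with mean at most $6Kk$, so $E\,N(B_u)^p\le C(Kk)^p$. Apply Lemma A.3 to the subsample in $B_u$, conditionally on its size. These levels contribute at most $CK^pe^{-\rho t^2}$.

*Levels outside $B_u$.* Here some $v=w^{[j]}$ has $F'_X(v)>u$. By (A.1),
$$\sqrt{N(w)}\,\bar d(w)\le\sqrt{8/K}\,\sqrt{mu}\,\omega'(v).$$
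If $p=2$, all the points $w^{[j]}$ lie on two lines, and Lemma A.2(b) bounds the contribution by $Ce^{-cKt^2}$. If $p=3$, Lemma A.2(a) bounds it by $Cs^3e^{-cKt^2}$.

For $p=2$, take $K$ to be a large constant. The total over all blocks is at most $CL^{1-\rho\kappa}$. For $p=3$, take $K=L$. The total is at most $CL(L^{3-\rho\kappa}+e^{3L-cL\log L})$. Both bounds tend to $0$ as $s\to\infty$. ∎

PROOF OF THEOREM 3.1: Let
$$V=\sup_{w\in\mathcal D_n}\big(\sqrt{N(w)}\,d_n(w)-\sqrt{p\,\ell_n(w)}\big)_+.$$
Apply Lemma A.3 with $\rho=3/2$ to the blocks $ne^{-j}<N(w)\le ne^{1-j}$, on which $\ell_n\ge j$. This gives
$$P\{V>t\}\le\sum_{j\ge1}Ce^{pj}e^{-3(pj+t^2)/2}\le Ce^{-t^2}.\tag{A.5}$$

Let $F_X(x)>0$, and write $N=N(x)$, $\zeta=\zeta(x)$ and $\tilde d=\sup_y|\tilde\alpha_n-\alpha|(x,y)$. Since $\tilde d\le1$,
$$\mathcal E(x)\le\zeta+\sqrt{\min\{N,nF_X(x)\}}\ \tilde d.\tag{A.6}$$
If $N=0$, this gives $\mathcal E(x)\le\zeta$, which will suffice. Assume from now on that $N\ge1$. Then
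$$\ell_n(x)\le\ell(x)+2\log(1+\zeta)\le\ell(x)+2\zeta.\tag{A.7}$$
By (H1), for every $z\ge x$,
$$\alpha_n(z,y)\le\alpha(x,y)+\Delta_n(z)+V/\sqrt N.\tag{A.8}$$

*Part (ii).* We have $\alpha_n-\Delta_n\le\beta_n\le\alpha_n$, and $\Delta_n$ is nonincreasing. Hence (A.8) and the inequality $\tilde\alpha_n\ge\beta_n$ give
$$\sqrt N\,\tilde d\le2\sqrt{p\,\ell_n(x)}+V.\tag{A.9}$$
Apply Lemma A.2(a) with $u=e^{-j}$ and threshold $C_1(\sqrt j+t)$, where $C_1$ is large, and sum over $j\ge1$. Taking $j=\lfloor\ell(x)\rfloor$ and using (A.1), we find that $\zeta(x)\le C_1(\sqrt{\ell(x)}+t)$ for all $x$, with probability at least $1-Ce^{-t^2}$. The inequality in (ii) follows from (A.5), (A.6), (A.7) and (A.9).

For complete convergence, take $t=\sqrt{2\log n}$. If $nF_X(x)<1$ then $\mathcal E(x)\le1$, and otherwise $\ell(x)\le\log(en)$.

*Part (i).* Let $d^*$ be the supremum of $d_n$ over the $p$ half-lines $\{x+te_j:t\ge0\}$. Fix $z\ge x$. By (A.8),
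$$\alpha_n(z,y)-\Delta_n(z)\le\alpha(x,y)+V/\sqrt N.$$
If $x\notin W(z)$, then $N(z)>N\ell_n(z)$. Hence $\Delta_n(z)\le\sqrt{p/N}$, and $\alpha_n(z,y)\le\alpha(x,y)+(\sqrt p+V)/\sqrt N$. If $x\in W(z)$, the choice $w=x$ gives
$$\mu_n(z,y)\le\alpha(x,y)+d^*+\sqrt{\kappa\lambda(\ell_n(x))/N}.$$
In both cases we obtain a bound on $\beta_n(z,y)$, and therefore
$$\tilde\alpha_n(x,y)-\alpha(x,y)\le d^*+\big\{\sqrt{\kappa\lambda(\ell_n(x))}+\sqrt p+V\big\}/\sqrt N.$$

For the opposite deviation, recall that $\tilde\alpha_n\ge\min(\alpha_n,\mu_n)$. If $p=1$, then $\mu_n\ge\alpha_n$, so $\alpha-\tilde\alpha_n\le d^*$, and we put $s_0=1$. If $p\ge2$, choose $s_0\ge1$ such that $\varphi\le\epsilon/2$ on $(s_0,\infty)$. By Lemma A.5, outside an event of probability $\epsilon/2$, either $\ell_n(x)\le s_0$ and we use (A.9), or $\alpha-\tilde\alpha_n\le d^*$ for all $y$.

The function $\lambda$ is nondecreasing and $1$-Lipschitz. So (A.6) and (A.7) give, outside that event,
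$$\mathcal E(x)\le\sqrt{\kappa\lambda(\ell(x))}+\sqrt{2\kappa\zeta}+\zeta+2\sqrt{ps_0}+V+\sqrt{nF_X(x)}\,d^*.$$
By (A.1), (A.5) and Lemma A.2(b) with $u=F_X(x)$, each of $\zeta$, $V$ and $\sqrt{nF_X(x)}\,d^*$ has a tail bounded by $Ce^{-ct^2}$. This proves (i).

*Part (iii).* For $x\in\mathcal D_n$,
$$\min_{w\in W(x)}\alpha_n(w,y)\le\tilde\alpha_n(x,y)\le\max_{z\ge x}\alpha_n(z,y).$$
Let $\tau_0=\inf_{\Psi_*}F_X$ and $\tau_1=\tau_0/(4\log(2e/\tau_0))$. By the Glivenko-Cantelli theorem, with probability tending to one, all the levels in this display have $F_X\ge\tau_1$, for all $(x,y)\in\Psi_*$.

Orthants form a Donsker class (VAN DER VAART and WELLNER [1996]). Consequently $\mathbb A_n=\sqrt n(\alpha_n-\alpha)$ converges in distribution to $\mathbb A$ in the uniform norm on $\{F_X\ge\tau_1\}\times\mathbb R_+^q$. Let $\Omega_n(\eta)$ be the supremum of $|\mathbb A_n(w,y)-\mathbb A_n(x,y)|$ over $y$ and over comparable $w,x$ in $\{F_X\ge\tau_1\}$ with $|F_X(w)-F_X(x)|<\eta$. For such pairs, the orthants differ by a set of probability less than $\eta$, and $|\alpha(w,y)-\alpha(x,y)|\le\eta/\tau_1$. Asymptotic equicontinuity therefore gives $\Omega_n(\eta)\to0$ in probability as $n\to\infty$ and then $\eta\to0$.

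Now write
$$\sqrt n\{\alpha_n(w,y)-\alpha_n(x,y)\}=\mathbb A_n(w,y)-\mathbb A_n(x,y)+\sqrt n\{\alpha(w,y)-\alpha(x,y)\}.$$
The last term is nonpositive for $w\ge x$ and nonnegative for $w\le x$. For $\eta<\tau_1$, (H2) shows that its modulus tends to infinity uniformly over the pairs with $|F_X(w)-F_X(x)|\ge\eta$. Hence $\sqrt n\sup_{\Psi_*}|\tilde\alpha_n-\alpha_n|\le\Omega_n(\eta)$ with probability tending to one, and (iii) follows. ∎

**Configurations for the lower bounds.** From here on, limits are taken as $\Lambda\to\infty$, uniformly in all other indices, and $\Lambda$ is assumed large. Fix $\sigma\in(0,1/2)$, and put
$$L=\log\Lambda,\qquad u=\Lambda^{-1/2}>\tau,\qquad k=nu\ge\Lambda^{1/2}.$$
Given a depth $J$, let $R=\lfloor\Lambda^{1/(40J)}\rfloor$. For a word $a$ of length $|a|\le J$ with letters in $\{0,\dots,R-1\}$, define
$$l(a)=\sum_{i\le|a|}a_iR^{J-i},\qquad\iota(a)=\big(l(a),\ R^J-l(a)-R^{J-|a|}\big)\in\mathbb R_+^2.$$
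Then $\iota(a)\le\iota(a')$ holds exactly when the interval $[l(a'),l(a')+R^{J-|a'|}]$ is contained in the corresponding interval for $a$. This means that $a$ is a prefix of $a'$. We define two configurations of weighted *sites* in $\mathbb R^{p_0}$.

*Configuration I* has $p_0=2$ and $J=\lfloor\log L/(2\log\log L)\rfloor$, so that $J^J\le\sqrt L$. The sites are the points $v=\iota(a)$ with $1\le|a|\le J$, and the weight of $v$ is $m_v=J^{|a|}$. The *tops* are the sites with $|a|=J$. For a top $z$ and $1\le i\le J-1$, let $b_i(z)$ be its prefix of length $i$.

*Configuration II* has $p_0=4$ and $J=\lfloor L^{1/6}\rfloor$. The sites are the points $v=(\iota(a),\iota(a'))$ whose *height* $h(v)=|a|+|a'|-J$ is at least $1$, and all weights are $m_v=1$. The tops have $|a|=|a'|=J$. For a top $z$ and $1\le i\le J-1$, let $b_i(z)$ be the pair of its prefixes of lengths $i$ and $J+1-i$. This is a site of height $1$.

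Let $M(v)=\sum_{v'\le v}m_{v'}$, the sum being over sites. In Configuration II, a site of height $h$ lies above $h-j+1$ sites of height $j$ for $1\le j\le h$. Hence $M(v)=M_h:=h(h+1)/2$. In both configurations, for $b=b_i(z)$,
$$M(z)\le L,\qquad m_b/M(b)\to1,\qquad M(b)/M(z)\to0,\qquad L^{3/4}=o(\log R).\tag{A.10}$$

For a vector $\theta$ indexed by the sites, put $\psi^\theta(v)=M(v)^{-1}\sum_{v'\le v}m_{v'}\theta_{v'}$. We call $\theta$ *admissible* if $0\le\theta\le L$ and $\psi^\theta$ is nonincreasing on the sites. Finally, let $\delta_b=(\sigma\log J/m_b)^{1/2}$.

LEMMA A.6. *In each configuration there are admissible vectors $\theta^z$, indexed by the tops, and $\theta^b$, indexed by the sites $b=b_i(z)$, with the following properties for $b=b_i(z)$.*

*(a) $\theta^z_b-\theta^b_b=\delta_b$ and $\psi^{\theta^z}(z)-\psi^{\theta^b}(b)=\delta_bm_b/M(b)$.*

*(b) With $U_{z,b}=\{v\ne b:\theta^z_v\ne\theta^b_v\}$, we have $\sum_{v\in U_{z,b}}m_v(\theta^z_v-\theta^b_v)^2\le L^{3/4}$.*

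*(c) If $z,z'$ are independent and uniform among the tops above $b$, then $U_{z,b}$ and $U_{z',b}$ intersect with probability at most $2/R$.*

PROOF: *Configuration I.* Let $\theta^z_v=1\{v\le z\}$. Let $\theta^b$ equal $1$ on the strict prefixes of $b$, $1-\delta_b$ at $b$, and $0$ elsewhere. These vectors are nonnegative and nonincreasing along each branch. So are their weighted running averages, and the vectors are admissible.

Property (a) is immediate. The set $U_{z,b}$ consists of the prefixes of $z$ that are longer than $b$. The sum in (b) is thus at most $2J^J\le2\sqrt L$. Two such sets meet only if $z$ and $z'$ have the same letter in position $i+1$, which gives (c).

*Configuration II.* Put $\delta=(\sigma\log J)^{1/2}$. For every $b$, let $\theta^b_v=\delta(J-h(v))$. Let $\theta^z_v=\delta J$ if $v\le z$, and $\theta^z_v=\delta(J-h(v))$ otherwise. All these values lie in $[0,L]$.

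Consider a site $v$ of height $h$. The sites below both $v$ and $z$ are those below the pair of longest common prefixes. Let $h'\in\{0,\dots,h\}$ be the height of this pair, with $h'=0$ if it is not a site. The heights of the sites below $v$ add up to $M_1+\dots+M_h$. Therefore
$$\psi^{\theta^z}(v)=\delta J-\delta f(h,h'),\qquad f(h,h')=\sum_{j=h'+1}^hM_j/M_h,$$
and $\psi^{\theta^b}(v)=\delta J-\delta f(h,0)$.

Appending a letter to either word of $v$ changes $(h,h')$ into $(h+1,h')$ or $(h+1,h'+1)$. Since $M_{j+1}/M_j=1+2/j$ is decreasing, $M_{j+1}/M_{h+1}\ge M_j/M_h$ for $j\le h$. Hence
$$f(h+1,h')\ge f(h+1,h'+1)\ge f(h,h'),$$
which proves admissibility.

Property (a) holds because $f(J,J)=0$ and $f(1,0)=1$. The set $U_{z,b}$ consists of the sites below $z$ other than $b$. The sum in (b) is thus at most $\delta^2J^4\le L^{3/4}$. A site of $U_{z,b}$ has either a first word longer than $i$ or a second word longer than $J+1-i$. So two such sets meet only if $z$ and $z'$ agree at the next letter of at least one of the two words of $b$. This gives (c). ∎

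Admissibility gives monotonicity only on the sites. The next lemma extends it to all input levels, by a modification of the law that the data cannot detect.

Let $\Gamma=\{0,\dots,R^J\}^{p_0}$, so that $|\Gamma|\le\Lambda^{1/8}$. Let $\mathcal A$ be the set of points of $\Gamma$ that lie below some top. We call the points of the nonempty set $\Gamma\setminus\mathcal A$ *walls*. The law of $X$ gives probability $\pi_v=um_v$ to each site and divides the remaining mass equally among the walls. The sites have total mass at most $uL|\Gamma|\le1/2$, so each wall has $\pi_v\ge1/(2|\Gamma|)$. If $p>p_0$, the remaining inputs are set to $0$.

The output $Y$ takes the two values $0$ and $(1,\dots,1)$. For $0\le\theta\le L$, let $\bar P^\theta$ be the law under which $P(Y=0\mid X=v)$ equals $1/2+\theta_v/\sqrt k$ at the sites and $1/2$ at the walls. We use the same symbol for the law of the $n$-sample.

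We shall need the following computation. Suppose that three laws have this input distribution and conditional probabilities $a_v\in[1/4,3/4]$, $a_v+g_v$ and $a_v+g'_v$. Let $Z,Z'$ be the likelihood ratios of the $n$-sample under the last two with respect to the first. Under the first law,
$$E(ZZ')=\Big(1+\sum_v\frac{\pi_vg_vg'_v}{a_v(1-a_v)}\Big)^n\le\exp\Big(6n\sum_v\pi_v|g_vg'_v|\Big).\tag{A.11}$$

LEMMA A.7. *For each admissible $\theta$ there is a law $P^\theta\in\mathcal P$, with the above input distribution, such that at every site*
$$nF_X(v)=kM(v),\qquad\alpha(v,0)=\tfrac12+\psi^\theta(v)/\sqrt k.$$
*The total variation distance between the $n$-samples from $P^\theta$ and $\bar P^\theta$ tends to $0$, uniformly in $\theta$.*

PROOF: For $x\in\Gamma$, let $\Phi(x)=\sum_{v\le x}m_v\theta_v$ if $x\in\mathcal A$, and $\Phi(x)=0$ otherwise. Then $0\le\Phi\le L^2$. Taking successive differences in the $p_0$ coordinates, we can write $\Phi(x)=\sum_{v\in\Gamma,\,v\le x}c_v$ with $|c_v|\le16L^2$.

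The set $\mathcal A$ contains every grid point below any of its points. So $c_v=m_v\theta_v$ at the sites, and $c_v=0$ at the other points of $\mathcal A$. Define $P^\theta$ by
$$P^\theta(Y=0\mid X=v)=\frac12+\frac{uc_v}{\pi_v\sqrt k}.$$
These numbers tend to $1/2$ uniformly, and they agree with those of $\bar P^\theta$ at the sites. For $x\in\Gamma$ with $F_X(x)>0$,
$$\alpha(x,0)=\frac12+\frac{u\Phi(x)}{\sqrt k\,F_X(x)}.$$

If $x\notin\mathcal A$, this equals $1/2$. If $x\in\mathcal A$, no wall lies below $x$, and the sites below $x$ have a greatest element $v(x)$. Indeed, in each pair of coordinates the words below $x$ are prefixes of a single word, and we take the longest. Thus $\alpha(x,0)=1/2+\psi^\theta(v(x))/\sqrt k$ on $\mathcal A\cap\{F_X>0\}$.

Since $v(x)$ is nondecreasing and $\psi^\theta$ is nonnegative and nonincreasing, $\alpha(\cdot,0)$ is nonincreasing on $\Gamma\cap\{F_X>0\}$. At any other input level, $\alpha(x,0)$ equals its value at the greatest grid point below $x$. For every $y$, $\alpha(\cdot,y)$ is either $\alpha(\cdot,0)$ or $1$. So (H1) holds.

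Finally, by (A.11), the chi-square divergence of $P^\theta$ from $\bar P^\theta$ is at most
$$\exp\Big(6u\sum_{\text{walls}}c_v^2/\pi_v\Big)-1\le\exp(Cu|\Gamma|^2L^4)-1\longrightarrow0.\qquad∎$$

PROOF OF THEOREM 3.2: *Upper bounds.* Let $F_X(x)>\tau$. If $nF_X(x)<1$, then $\mathcal E(x)\le1$. Otherwise $\ell(x)\le\log(e\Lambda)$. By Theorem 3.1(i),
$$r_n\le\sqrt{\kappa\lambda(\log(e\Lambda))}+C_\epsilon+1$$
for every $\kappa>\kappa_p$. This gives all the upper bounds.

*Lower bounds.* We use two mixture arguments of the kind developed in INGSTER and SUSLINA [2003]. Take Configuration I if $p\in\{2,3\}$, and Configuration II if $p\ge4$. Let $0<\sigma_0<\sigma<1/2$ and $r=\sqrt{\sigma_0\log J}$. Suppose that, along a sequence with $\Lambda\to\infty$, some order-preserving $T$ satisfies $P\{\mathcal E_T(x)>r\}\le\epsilon$ for all $P\in\mathcal P$ and all $x$ with $F_X(x)>\tau$.

For $v$ a top or a site of the form $b_i(z)$, write $\bar P^v$ for $\bar P^{\theta^v}$, and let
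$$E_v=\Big\{\big|\sqrt k\,(T(v,0)-\tfrac12)-\psi^{\theta^v}(v)\big|\le r/\sqrt{M(v)}\Big\}.$$
By Lemma A.7,
$$\bar P^v(E_v)\ge1-\epsilon-o(1).\tag{A.12}$$
For $b=b_i(z)$, (A.10) gives
$$r\{M(b)^{-1/2}+M(z)^{-1/2}\}<\delta_bm_b/M(b).$$
By Lemma A.6(a), the event $E_z\cap E_b$ would then force $T(z,0)>T(b,0)$, although $b\le z$. Hence
$$E_z\cap E_{b_i(z)}=\emptyset.\tag{A.13}$$

Let $\bar P^{z,i}$ be the law $\bar P^\theta$ for the vector $\theta$ that equals $\theta^z$ except at $b=b_i(z)$, where it equals $\theta^b_b$. This vector need not be admissible. We compare $\bar P^{z,i}$ first with $\bar P^z$ and then with $\bar P^b$.

*Averaging over $i$.* Fix $z$, and let $Z_i=d\bar P^{z,i}/d\bar P^z$. Under $\bar P^z$ and given the inputs, the $Z_i$ are independent with mean $1$, because they involve different sites.

The two conditional probabilities at $b=b_i(z)$ tend to $1/2$ and differ by $g=\delta_b/\sqrt k$, where $n\pi_bg^2=\sigma\log J$. Their Kullback-Leibler divergence is $(2+o(1))g^2$. Under $\bar P^{z,i}$, therefore, $\log Z_i$ has mean $(2\sigma+o(1))\log J$ and variance $O(\log J)$. Fix $\sigma_1\in(2\sigma,1)$. By Chebyshev's inequality, $\bar P^{z,i}\{Z_i>J^{\sigma_1}\}\to0$.

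Split each $Z_i$ according to whether it exceeds $J^{\sigma_1}$, and center both parts conditionally on the inputs. The truncated parts are conditionally independent and have second moments at most $J^{\sigma_1}$. Hence, under $\bar P^z$,
$$E\Big|\frac1{J-1}\sum_iZ_i-1\Big|\le\Big(\frac{J^{\sigma_1}}{J-1}\Big)^{1/2}+2\max_i\bar P^{z,i}\{Z_i>J^{\sigma_1}\}\longrightarrow0.$$
Together with (A.12) and (A.13), this gives
$$1-\epsilon-o(1)\le\frac1{J-1}\sum_i\bar P^{z,i}(E_z)\le\frac1{J-1}\sum_i\bar P^{z,i}\big(E^c_{b_i(z)}\big).\tag{A.14}$$

*Averaging over $z$.* Fix $i$ and $b$, and let $z$ be uniform among the tops with $b_i(z)=b$. These are exactly the tops above $b$. The law $\bar P^{z,i}$ differs from $\bar P^b$ only at the sites of $U_{z,b}$. Let $Z_z=d\bar P^{z,i}/d\bar P^b$.

By (A.11), the expectation of $Z_zZ_{z'}$ under $\bar P^b$ equals $1$ if $U_{z,b}$ and $U_{z',b}$ are disjoint. In all cases it is at most $\exp(6L^{3/4})$, by Lemma A.6(b) and the Cauchy-Schwarz inequality. By Lemma A.6(c), the mixture of the $\bar P^{z,i}$ has chi-square divergence from $\bar P^b$ at most $(2/R)\exp(6L^{3/4})$. This tends to $0$ by (A.10). The average of $\bar P^{z,i}(E_b^c)$ over these tops is therefore at most
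$$\bar P^b(E_b^c)+o(1)\le\epsilon+o(1).$$

Averaging (A.14) over all tops now yields $1-\epsilon\le\epsilon+o(1)$, which is impossible since $\epsilon<1/2$. Thus $r_n^2\ge\sigma_0\log J$ for large $\Lambda$, for every $\sigma_0<1/2$. We have $\log J\sim\log\log\log\Lambda$ in Configuration I and $\log J\sim\frac16\log\log\Lambda$ in Configuration II, which gives the stated bounds.

All the laws used have the same input distribution, and only the values $T(v,0)$ at points $(v,0)$ of their support were involved. This proves the last assertion. ∎

PROOF OF PROPOSITION 5.1: Let $M=\lfloor\Lambda^{1/2}\rfloor$ and $k=n/(M+1)$. Let $X$ be uniform on the origin and the points $z_j=(j,M+1-j,0,\dots,0)$, $1\le j\le M$. Let $Y$ be independent of $X$ and uniform on $\{0,(1,\dots,1)\}$. Then (H1) holds, $\alpha(\cdot,0)=1/2$, and $F_X>\tau$ everywhere.

With probability tending to one, each of the $M+1$ points receives between $k/2$ and $2k$ observations. Let $S_0,\dots,S_M$ be the sums of $1\{Y_i=0\}-1/2$ at these points. They are independent given the inputs, and $S_0=O_P(\sqrt k)$.

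Since $\log M=o(k)$, the usual lower bound for binomial tails shows that, for small $c$, each $S_j$ exceeds $c\sqrt{k\log M}$ with conditional probability at least $M^{-1/2}$. The same holds for $-S_j$. Now $\alpha_n(z_j,0)-1/2=(S_0+S_j)/N(z_j)$. So, with probability tending to one and for a smaller $c$,
$$\max_j\alpha_n(z_j,0)\ge\tfrac12+c\sqrt{\log M/k},\qquad\min_j\alpha_n(z_j,0)\le\tfrac12-c\sqrt{\log M/k}.$$

If $a>1/2$, take $x=0$. There $nF_X(x)=k$, $\alpha_n^u\ge\max_j\alpha_n(z_j,0)$ and $\alpha_n^l=\alpha_n=1/2+O_P(k^{-1/2})$. Hence $\mathcal E_{T_a}(x)\ge(c/2)\sqrt{\log M}-O_P(1)$.

If $a\le1/2$, take $x=(M,M,0,\dots,0)$. There $F_X(x)=1$, $\alpha_n^l\le\min_j\alpha_n(z_j,0)$ and $\alpha_n^u=\alpha_n=1/2+O_P(n^{-1/2})$. Hence $\mathcal E_{T_a}(x)\ge(c/2)\sqrt{M\log M}-O_P(1)$. ∎
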